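# An operational characterization of the Lesche stability of a generic Schur-concave entropy

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let a quantum state on $N$ levels be measured in a Haar random basis whose vectors are grouped into blocks. We prove that the way in which the mean von Neumann entropy varies with the block size determines the spectrum of the state. This inversion is stable for the Lorenz curve, uniformly in $N$, and we find the optimal order of its modulus. It follows that a Schur-concave entropy, of trace form or not, is Lesche stable if and only if it can be recovered, up to any given fraction of its maximum, from the entropy differences between comparable block sizes known with a precision independent of $N$. For a concave entropy and a fixed accuracy, the precision needed is polynomially related to the modulus of stability.

Lesche [1] proposed that an entropy $S$ should count as observable only if a small change of the distribution $p$ changes $S(p)$ by a small fraction of its maximum, whatever the number $N$ of states. The Shannon, Tsallis and Kaniadakis entropies pass this test, and the Rényi entropies of order $\alpha\neq1$ fail it [1][2][3]. It was argued in [4] that every analytic concave functional $\sum_i g(p_i)$ passes. El Kaabouchi, Wang, Ou, Chen, Su and Le Méhauté [5] refuted this with $g(x)=\sin(\pi/(1-\ln x))$, and doubted that stability could be treated for an entropy of unspecified form. A criterion is now known for trace forms with a scaling limit [6]. Such a criterion does not say what can be observed about a stable entropy and not about an unstable one, and the physical content of the test has been disputed [7][8]. Here we give one family of experiments which recovers all the stable Schur-concave entropies and none of the unstable ones.

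Let $\Delta_N$ be the set of probability vectors of length $N\ge2$, and regard $p\in\Delta_N$ as the density matrix $\rho=\operatorname{diag}(p)$. Write $H(A)=-\operatorname{tr}A\ln A$, let $P_k$ be a uniformly random orthogonal projection of rank $k$ in $\mathbf C^N$, and put

$$F_k(p)=\frac Nk\,\mathbf E\,H(P_k\rho P_k),\qquad 1\le k\le N .$$

A random projective measurement with ranks $k_1,\dots,k_r$, whose outcome is not read, leaves the mean entropy $\sum_i (k_i/N)F_{k_i}$. So $F_k$ is the mean entropy after a measurement of resolution $k$ when $k$ divides $N$. In general, $\lfloor N/k\rfloor$ blocks of rank $k$, completed by blocks of rank one, give $\theta F_k+(1-\theta)F_1$ with $\theta\ge1/2$. Our data are the entropy differences between comparable resolutions. Two distributions give data which differ by

$$d(p,q)=\max_{1\le k\le l\le\min(2k,N)}\big|\,(F_l(p)-F_k(p))-(F_l(q)-F_k(q))\,\big| .$$

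Let $T_k(p)$ be the sum of all but the $k$ largest entries of $p$, and let $L(p,q)=\max_k|T_k(p)-T_k(q)|$ be the distance between the Lorenz curves. Proposition 6 shows that the $N-1$ numbers $F_{k+1}-F_k$ determine $p$ up to order, and that

$$e^{-C/L}\le d\le 4L\ln(e/L)$$

with an absolute constant $C$. Both bounds are optimal up to the constants. Proposition 8 deduces the characterization of Lesche stability.

The direct problem of computing such averages is classical. Up to a constant, $F_1$ is the subentropy of Jozsa, Robb and Wootters [9], and $F_N$ is the entropy of $p$. Quantities between these two were introduced in [10], their relation to symmetric polynomials is studied in [11], and the law of the eigenvalues of $P_k\rho P_k$ is given in [12]. To our knowledge the inverse problem has not been treated. The closest result we know is that of Hu and Liu [13], who approximate the trace distance between two states by signed combinations of von Neumann entropies. We borrow the continuity argument of Alicki, Fannes and Winter [14][15], the steepest approximation of a distribution [16][17], and the use of moment matching for lower bounds [18].

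Below, $C$ and $c$ are positive absolute constants which may change from line to line. A function $S$ on $\Delta_N$ is *Schur-concave* if $S(p)\le S(q)$ whenever $T_k(p)\le T_k(q)$ for all $k$. Every symmetric concave function has this property. Since $T_k(p)$ is the smallest probability of a set of $N-k$ states, $L\le\frac12\|p-q\|_1$.

For $\xi\ge0$, let $p^\xi$ be obtained by sorting $p$ in decreasing order and moving the mass $\min(\xi,T_1(p))$ to the first entry, emptying the last entries first. Then $p^\xi$ is decreasing, and

$$T_k(p^\xi)=(T_k(p)-\xi)_+\quad(k\ge1),\qquad \|p^0-p^\xi\|_1\le2\xi. \tag{1}$$

For $t\ge0$, let $D_p(t)$ be a sum of $N$ independent Bernoulli variables with means $tp_i/(1+tp_i)$. With $e_j$ the elementary symmetric polynomials, its law and its mean are

$$\pi_t^p(j)=\frac{e_j(p)\,t^j}{\prod_i(1+tp_i)},\qquad \Psi_p(t)=\sum_i\frac{tp_i}{1+tp_i}.$$

We have

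$$\frac t{1+t}\le\Psi_p(t)\le t,\qquad 0\le\Psi_p'\le1,\qquad \operatorname{Var}D_p(t)\le t,\qquad \mathbf P(D_p(t)\ge2)\le \frac{t^2}2. \tag{2}$$

The variables can be coupled so that $D_p(t)$ is nondecreasing in $t$. Then $\mathbf P(D_p(s)\ne D_p(t))\le|s-t|$, so $t\mapsto\pi_t^p(A)$ is 1-Lipschitz for every set $A$. Finally, put

$$\lambda_j(p)=\int_0^\infty \mathbf P(D_p(t)>j)\,\frac{dt}{t^2},\qquad j\ge1 .$$

By (2) and dominated convergence, $\lambda_j$ is finite and continuous. It vanishes for $j\ge N$.

**Lemma 1.** For $1\le k\le N$,

$$F_k=F_1-\sum_{i=2}^k\frac1i+\sum_{j=1}^{k-1}\frac{1-j/k}{1-j/N}\,\lambda_j . \tag{3}$$

Hence, for $1\le k<N$ and with the last term absent if $k=1$,

$$\frac{\lambda_k}{1-k/N}=\frac1k+(k+1)(F_{k+1}-F_k)-(k-1)(F_k-F_{k-1}). \tag{4}$$

*Proof*

By continuity we may assume that the $p_i$ are positive and distinct.

a) We use two standard facts on Schur polynomials [19]. The power sum of degree $n$ equals $\sum_{j<n}(-1)^js_{(n-j,1^j)}$. For a partition $\mu$ with at most $N$ rows, Schur's lemma and the hook-content formula give

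$$\mathbf E\,s_\mu(P_k\rho P_k)=s_\mu(p)\frac{s_\mu(1^k)}{s_\mu(1^N)}=s_\mu(p)\prod_{(a,b)\in\mu}\frac{k+b-a}{N+b-a}.$$

For $\mu=(n-j,1^j)$ the product is zero if $j\ge k$. Otherwise it equals $b_j(n)$, where

$$b_j(z)=\prod_{i=k}^{N-1}\frac{i-j}{i-j+z}.$$

Put $m=N-1-j$. The bialternant formula writes $(-1)^js_{(n-j,1^j)}(p)$ as the Vandermonde determinant with the column $(p_i^m)$ replaced by $(p_i^{m+n})$, divided by the Vandermonde determinant. By Cramer's rule this is $a_j(n)$, where $a_j(z)$ is the coefficient of $x^m$ in the polynomial of degree less than $N$ which interpolates $x^{m+z}$ at $p_1,\dots,p_N$. Thus

$$\mathbf E\operatorname{tr}(P_k\rho P_k)^z=\sum_{j=0}^{k-1}a_j(z)b_j(z) \tag{5}$$

for all integers $z\ge N$. Each $a_j(z)$ is a linear combination of the $p_i^z$, so both sides are bounded and holomorphic for $\operatorname{Re}z>0$. By Carlson's theorem, (5) holds in this half-plane.

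b) We have $a_0(1)=e_1(p)=1$, $a_j(1)=0$ for $j\ge1$, and

$$b_j(1)=\frac{k-j}{N-j},\qquad b_0'(1)=-\frac kN\sum_{i=k+1}^N\frac1i .$$

Differentiating (5) at $z=1$ gives

$$F_k=\sum_{i=k+1}^N\frac1i-a_0'(1)-\sum_{j=1}^{k-1}\frac{1-j/k}{1-j/N}\,a_j'(1).$$

It remains to show that $-a_j'(1)=\lambda_j$ for $j\ge1$.

c) The number $-a_j'(1)$ is the coefficient of $x^m$ in the interpolant of

$$-x^{m+1}\ln x=\int_0^\infty\Big(\frac{x^{m+1}}{x+s}-\frac{x^{m+1}}{1+s}\Big)ds .$$

Since $m+1<N$, the second term is its own interpolant and contributes nothing. The interpolant of the first term is

$$\frac1{x+s}\Big(x^{m+1}-(-s)^{m+1}\prod_i\frac{p_i-x}{p_i+s}\Big).$$

Expanding at $x=0$, we find that its coefficient of $x^m$ is

$$\frac{\sum_{r=0}^m e_{N-r}(p)\,s^r}{\prod_i(p_i+s)}=\mathbf P(D_p(1/s)>j).$$

Its integral over $s$ is $\lambda_j$, which proves (3). Multiplying (3) by $k$ and taking the second difference in $k$ gives (4).

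**Lemma 2.**

i) Each $\lambda_j$ is Schur-concave, and $0\le\lambda_{j+1}\le\lambda_j\le1/j$.

ii) For $k\le l\le N$, the function $F_l-F_k$ is Schur-concave with values in $[-\ln(l/k),0]$. In particular $d\le\ln2$.

iii) For all $p,q\in\Delta_N$, $d\le4L\ln(e/L)$.

*Proof*

i) The ratios $e_j/e_{j-1}$ are Schur-concave on positive vectors [20, Section 3.F]. If $p,q$ are positive and $T_k(p)\le T_k(q)$ for all $k$, then $\pi_t^q(j)/\pi_t^p(j)$ is therefore nondecreasing in $j$. So $D_q(t)$ dominates $D_p(t)$ stochastically, and $\lambda_j(p)\le\lambda_j(q)$. The general case follows by mixing both vectors with a vanishing amount of the uniform distribution $u$. Since $F_k(u)=\ln N$ for all $k$, (4) gives $\lambda_j(u)=(1-j/N)/j$ for $j<N$. Monotonicity in $j$ is clear from the definition.

ii) By (3), $F_l-F_k$ is a constant plus a nonnegative combination of the $\lambda_j$. It thus lies between its value $-\sum_{k<i\le l}1/i$ at $(1,0,\dots,0)$ and its value $0$ at $u$.

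iii) The function $H$ is concave and subadditive on positive semidefinite matrices, and $\frac Nk\mathbf E\operatorname{tr}P_k\rho P_k=1$. With $h_2$ the binary entropy, it follows that

$$0\le F_k((1-\alpha)p+\alpha q)-(1-\alpha)F_k(p)-\alpha F_k(q)\le h_2(\alpha).$$

Let $G=F_l-F_k$ with $k\le l\le2k$. Then $G$ is affine up to an error $h_2(\alpha)$, and its values lie in an interval of length $\ln 2$.

Suppose that $\|p-q\|_1=2\xi>0$. The probability vectors $a=(q-p)_+/\xi$ and $b=(p-q)_+/\xi$ satisfy $(p+\xi a)/(1+\xi)=(q+\xi b)/(1+\xi)$. Evaluating $G$ at this point in both ways gives

$$|G(p)-G(q)|\le\xi\ln2+2(1+\xi)\,h_2\Big(\frac\xi{1+\xi}\Big)\le4\xi\ln(e/\xi).$$

The last expression increases on $]0,1]$. For arbitrary $p,q$, (1) and ii) give $G(q)\ge G(p^L)$. Hence

$$G(p)-G(q)\le G(p^0)-G(p^L)\le4L\ln(e/L),$$

and $p$ and $q$ can be exchanged.

The next lemma is the main step of the inversion. The data only give integrals of the laws $\pi_t^p$ over $t$. However, the best test between $\pi_t^p$ and $\pi_t^q$ at one value of $t$ has a bias of the same sign at every other value, so nothing cancels in the integral.

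**Lemma 3.** For $t>0$, the total variation distance $\nu$ between $\pi_t^p$ and $\pi_t^q$ satisfies

$$\nu^2\le72\,t^2\,d^{1/3}.$$

*Proof*

Let $A=\{j:\pi_t^p(j)>\pi_t^q(j)\}$. This set has the form $\{j:e_j(p)>\kappa\, e_j(q)\}$ for some $\kappa>0$. Put $w(s)=\pi_s^p(A)-\pi_s^q(A)$. For every $s\ge0$,

$$w(s)=\frac{\sum_{i\in A,\ j\notin A}\big(e_i(p)e_j(q)-e_i(q)e_j(p)\big)s^{i+j}}{\prod_r(1+sp_r)(1+sq_r)}\ge0,$$

because $e_i(p)e_j(q)\ge\kappa\, e_i(q)e_j(q)\ge e_i(q)e_j(p)$ in each term.

The function $w$ is 2-Lipschitz, with $w(0)=0$ and $w(t)=\nu$. So $\nu\le2t$, and $w\ge\nu/2$ on $[t-\nu/4,t]$. Consequently

$$\int_0^\infty w(s)\frac{ds}{s^2}\ge\frac{\nu^2}{8t^2}. \tag{6}$$

On the other hand, $e_0=e_1=1$ for both $p$ and $q$, so either $A$ or its complement contains neither $0$ nor $1$. Call this set $B$. Then $w(s)=\pm(\pi_s^p(B)-\pi_s^q(B))$, and the integral in (6) equals

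$$\pm\sum_{j\in B}\Big[\big(\lambda_{j-1}(p)-\lambda_j(p)\big)-\big(\lambda_{j-1}(q)-\lambda_j(q)\big)\Big].$$

By (4), $|\lambda_j(p)-\lambda_j(q)|\le2jd$. For any integer $J\ge1$, the terms with $j\le J$ thus contribute at most $2J^2d$. The remaining terms form the difference of two numbers in $[0,1/J]$, by Lemma 2 i).

The integral is therefore at most $2J^2d+1/J$. If $d=0$, let $J\to\infty$. Otherwise $J=\lceil d^{-1/3}\rceil$ gives the bound $9d^{1/3}$. Together with (6), this proves the lemma.

This estimate deteriorates for large $t$, where we use the concentration of $D_p(t)$ instead.

**Lemma 4.** For all $N$, all $p,q\in\Delta_N$ and all $t>0$,

$$|\Psi_p(t)-\Psi_q(t)|\le C\,t\,d^{1/42}.$$

*Proof*

We may assume that $\Psi_p(t)-\Psi_q(t)=\beta t$ with $\beta>0$. By (2), $\beta\le t/(1+t)<1$. Let $C_0$ be a large absolute constant, to be fixed in b).

a) Suppose that $t\le C_0\beta^{-4}$. By the Cauchy–Schwarz inequality and (2),

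$$\beta t\le\sum_j j\,\big(\pi_t^p(j)-\pi_t^q(j)\big)_+\le\sqrt{\nu\,\mathbf E D_p(t)^2}\le\sqrt{\nu(t+t^2)} .$$

Hence $\nu\ge\beta^2t/(1+t)\ge\beta^3$. Lemma 3 gives $\beta^{14}\le72\,C_0^2\,d^{1/3}$, as required.

b) Suppose that $t>C_0\beta^{-4}$. Put

$$t'=(1+\beta/2)t,\qquad m=\lfloor\beta t/10\rfloor\ge\beta t/20,\qquad k=\lceil\Psi_q(t')\rceil+m .$$

Since $\Psi_q'\le1$, we have $\Psi_p(t)-\Psi_q(t')\ge\beta t/2\ge5m$. It follows that

$$k+2m\le\Psi_p(t)-m<\min(N,t).$$

Chebyshev's inequality and monotonicity in $t$ give

$$\lambda_{k+2m}(p)\ge\frac1t\,\mathbf P(D_p(t)>k+2m)\ge\frac1t-\frac1{m^2}.$$

For $s\le t'$, (2) and Chebyshev's inequality give $\mathbf P(D_q(s)>k)\le\min(s^2/2,\,s/m^2)$. Thus

$$\lambda_k(q)\le\frac1{t'}+\int_0^{t'}\min\Big(\frac12,\frac1{sm^2}\Big)ds\le\frac1{t'}+\frac{1+3\ln t}{m^2}.$$

Since $\lambda_j$ is nonincreasing in $j$, we obtain for $k\le j\le k+2m$

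$$\lambda_j(p)-\lambda_j(q)\ge\frac\beta{3t}-\frac{400(2+3\ln t)}{\beta^2t^2}\ge\frac\beta{6t}.$$

The last inequality holds when $C_0$ is large enough, because $\beta^3t\ge C_0^{3/4}t^{1/4}$.

Put $f_j=F_j(p)-F_j(q)$. By (4), the second differences of the sequence $(jf_j)$ are at least $\beta/(6t)$ on this range. We add them with the weights $m-|j-k-m|$, whose sum is $m^2$, and get

$$\frac{m^2\beta}{6t}\le(k+2m)(f_{k+2m}-f_{k+m})-k(f_{k+m}-f_k)\le2td .$$

Here $m\le k$, so both differences are among those which define $d$. Hence $\beta^3\le4800\,d$, which suffices because $d<1$.

**Lemma 5.** Let $p,q\in\Delta_N$.

i) For every integer $n\ge1$, $\ L\le C/n+C\,20^n d^{1/84}$.

ii) For $0<\gamma\le1$ and every $k$, $\ T_k(p)\le(1+\gamma)T_k(q)+C\,d^{\,c\gamma^2}$.

*Proof*

The function

$$\varphi(t)=\sum_i\frac{p_i}{1+tp_i}-\sum_i\frac{q_i}{1+tq_i}$$

is holomorphic and bounded by $2$ for $\operatorname{Re}t\ge0$. By Lemma 4, it is bounded by $Cd^{1/42}$ on the positive axis. The three-lines theorem in the variable $\ln t$ gives $|\varphi(t)|\le Cd^{1/84}$ for $|\arg t|\le\pi/4$.

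Fix $\tau>0$, and write $y=x/(x+\tau)$ for $x\ge0$. If $t=(1-\zeta)/\tau$ with $|\zeta|\le1/2$, then $t$ lies in this sector, and

$$\frac x{1+tx}=x(1-y)\sum_{j\ge0}y^j\zeta^j .$$

By Cauchy's estimate, the sums of $x(1-y)y^j$ over the entries of $p$ and over those of $q$ differ by at most $C2^jd^{1/84}$.

Let $\Pi$ be a polynomial of degree at most $n$ with $|\Pi|\le M$ on $[0,1]$. Bernstein's bound for the growth of a polynomial outside an interval [21] gives $|\Pi(z)|\le M20^n$ for $|z|=4$. Its $j$-th coefficient is thus at most $M20^n4^{-j}$ in modulus. For $\ell(x)=x(1-y)\Pi(y)$ we conclude that

$$\Big|\sum_i\ell(p_i)-\sum_i\ell(q_i)\Big|\le CM\,20^n d^{1/84}. \tag{7}$$

We also use the identity, valid for every nonnegative vector $(x_i)$,

$$T_k(x)=\sup_{\tau>0}\Big(\sum_i\min(x_i,\tau)-k\tau\Big). \tag{8}$$

i) We have $\min(x,\tau)=x(1-y)/\max(y,1-y)$. The function $1/\max(y,1-y)$ is Lipschitz on $[0,1]$, so Jackson's theorem [21] provides a polynomial $\Pi$ of degree at most $n$ within $C/n$ of it. Then $|\ell(x)-\min(x,\tau)|\le Cx/n$, and (7) and (8) give the result.

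ii) Let $Y$ be binomial with parameters $n$ and $y$, and put

$$\bar y=\frac12-\frac\gamma{12},\qquad \chi(y)=\mathbf P(Y\le n\bar y),\qquad \Pi(y)=\frac{\chi(y)}{1-y}+\frac{1-\chi(y)}y .$$

Since $\chi(0)=1$ and $\chi(1)=0$, $\Pi$ is a polynomial. Markov's inequality gives $0\le\Pi\le5$ on $[0,1]$. Moreover $\ell(x)=\chi x+(1-\chi)\tau\ge\min(x,\tau)$.

For an upper bound, put $\sigma=e^{-n\gamma^2/72}$ and distinguish three cases.

- If $x\ge\tau$, then $y\ge\bar y+\gamma/12$. Hoeffding's inequality gives $\chi\le\sigma$, so $\ell(x)\le\tau+\sigma x$.
- If $\tau/(1+\gamma)\le x\le\tau$, then $\ell(x)\le\tau$.
- If $x\le\tau/(1+\gamma)$, then $y\le\bar y-\gamma/12$. Size-biasing, followed by Hoeffding's exponential moment bound with parameter $\gamma/3$, gives
$$1-\chi\le\frac{\mathbf E[Y;\,Y>n\bar y]}{n\bar y}\le3y\,\mathbf P(Y>n\bar y-1)\le3e^{\gamma/3}\sigma y\le5\sigma y .$$
Since $y\tau\le x$, we get $\ell(x)\le x+5\sigma x$.

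In all cases $\ell(x)\le\min((1+\gamma)x,\tau)+5\sigma x$. By (7) and (8),

$$T_k(p)\le(1+\gamma)T_k(q)+5e^{-n\gamma^2/72}+C\,20^nd^{1/84}.$$

Take $n=\lceil\frac1{600}\ln(1/d)\rceil$, or let $n\to\infty$ if $d=0$.

**Proposition 6.**

i) The numbers $F_{k+1}(p)-F_k(p)$, $1\le k<N$, determine $p\in\Delta_N$ up to the order of its entries.

ii) For all $N$ and all $p,q\in\Delta_N$ with $L>0$,
$$e^{-C/L}\le d\le4L\ln(e/L).$$

iii) There are pairs with $L\to0$ and $d\sim L\ln(1/L)$. For each $n\ge1$ there is also a pair, in some dimension $N$, with $L\ge c/n$ and $d\le2^{2-n}$. Thus both bounds in ii) are optimal up to the constants.

*Proof*

i) If these numbers agree for $p$ and $q$, then $d=0$. Lemma 3 gives $\pi_t^p(0)=\pi_t^q(0)$, that is, $\prod_i(1+tp_i)=\prod_i(1+tq_i)$ for all $t>0$.

ii) The upper bound is Lemma 2 iii). In Lemma 5 i), choose $n=\lceil2C/L\rceil$. Then $d^{1/84}\ge L/(2C\,20^n)$, which gives the lower bound.

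iii) For $p=(1-\xi,\xi)$ and $q=(1,0)$ with $\xi<1/2$, we have $L=\xi$, and (3) gives

$$d=\lambda_1(p)=\frac{\xi(1-\xi)}{1-2\xi}\ln\frac{1-\xi}\xi .$$

For the second claim we use Bernstein's theorem [22]: the error $E_n$ of best uniform approximation of $|z|$ on $[-1,1]$ by polynomials of degree at most $n$ is at least $c/n$. Let $z_0<\dots<z_{n+1}$ be points of alternation of the best approximation. Take weights $w_i$ proportional to $1/\prod_{j\ne i}(z_i-z_j)$, with $\sum_i|w_i|=2$. They annihilate the polynomials of degree at most $n$, and $|\sum_iw_i|z_i||=2E_n$.

Move the $z_i$ to nearby rational points of $[-1,1]$, so that the weights become rational and this quantity remains at least $E_n$. The positive and negative parts of $\sum_iw_i\delta_{z_i}$ are probability measures. After symmetrization under $z\mapsto-z$, they are the empirical laws of two vectors $x,x'\in[-1,1]^N$ for some $N$. These vectors have zero sum and the same power sums up to degree $n$.

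Put $p_i=(1+x_i/2)/N$ and $q_i=(1+x_i'/2)/N$. The function

$$v(p)=\tfrac12\|p-u\|_1=\max_k\big(1-k/N-T_k(p)\big)$$

shows that $L\ge|v(p)-v(q)|\ge E_n/4$.

Let $X$ be the compression of $\operatorname{diag}(x)$ to the range of $P_k$. Then $\|X\|\le1$ and

$$F_k(p)=\ln N+\frac1k\,\mathbf E\,H(I+X/2).$$

Replacing $-(1+s)\ln(1+s)$ by its Taylor polynomial of degree $n$ changes this by at most $2^{-n}$. Each $\mathbf E\operatorname{tr}X^r$ is a symmetric polynomial of degree $r$ in $x$, so it has the same value for $x'$ when $r\le n$. Hence $|F_k(p)-F_k(q)|\le2^{1-n}$ for all $k$, and $d\le2^{2-n}$.

**Definition 7.**

An *entropy* is a function $S$ on $\bigcup_{N\ge2}\Delta_N$ which, on each $\Delta_N$, is Schur-concave, vanishes at $(1,0,\dots,0)$ and has a positive maximum $S_{N,\max}$. For $0<\varepsilon\le1$, put

$$\delta_N(\varepsilon)=\inf\|p-q\|_1,\qquad \eta_N(\varepsilon)=\inf d(p,q),$$

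both infima being taken over the pairs $p,q\in\Delta_N$ with $|S(p)-S(q)|\ge\varepsilon S_{N,\max}$.

The entropy is *Lesche stable* if $\inf_N\delta_N(\varepsilon)>0$ for every $\varepsilon$. It is *recoverable* if $\inf_N\eta_N(\varepsilon)>0$ for every $\varepsilon$.

The first condition is the one used in [1] and [5]. To interpret the second, suppose that the differences $F_l-F_k$, $k\le l\le2k$, are known with errors less than $\eta_N(\varepsilon)/2$. Then any distribution compatible with the data gives $S$ to within $\varepsilon S_{N,\max}$. If errors larger than $\eta_N(\varepsilon)/2$ are allowed, some data are compatible with two values of $S$ at least $\varepsilon S_{N,\max}$ apart.

**Proposition 8.** Let $S$ be an entropy in the sense of Definition 7.

i) $S$ is Lesche stable if and only if it is recoverable.

ii) For every $N$ and $\varepsilon$, with $\delta=\delta_N(\varepsilon)$ and both bounds read as $0$ if $\delta=0$,
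$$e^{-C/\delta}\le\eta_N(\varepsilon)\le2\delta\ln(2e/\delta).$$

iii) If $S$ is concave on $\Delta_N$, then also
$$\eta_N(\varepsilon)\ge\big(c\,\delta_N(\varepsilon/2)\big)^{C/\varepsilon^2}.$$

The constants do not depend on $S$, $N$ or $\varepsilon$.

*Proof*

The upper bound in ii) follows from Lemma 2 iii) and $L\le\frac12\|p-q\|_1$.

For the lower bounds, take any pair with $S(p)-S(q)\ge\varepsilon S_{N,\max}$. By (1), $T_k(p^L)\le T_k(q)$ for all $k$. Hence $S(p^0)-S(p^L)\ge\varepsilon S_{N,\max}$, and so $\delta\le2L$. Proposition 6 ii) now gives the lower bound in ii). Statement i) follows from ii).

For iii), let $\gamma=\varepsilon/2$, and let $\xi=Cd^{\,c\gamma^2}$ be the error term in Lemma 5 ii). The vector

$$r=\frac{p^\xi+\gamma\,(1,0,\dots,0)}{1+\gamma}$$

is decreasing, and $T_k(r)=(T_k(p)-\xi)_+/(1+\gamma)\le T_k(q)$ for $k\ge1$. Concavity and Schur-concavity give

$$S(p^\xi)\le(1+\gamma)S(r)\le(1+\gamma)S(q)\le S(q)+\frac\varepsilon2S_{N,\max}.$$

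Thus $S(p^0)-S(p^\xi)\ge\frac\varepsilon2S_{N,\max}$. By (1), $\delta_N(\varepsilon/2)\le2\xi\le C\,d^{\,c\varepsilon^2}$. Taking the infimum over the pairs proves iii).

In summary, for Schur-concave entropies, Lesche's criterion is the exact condition for being determined by the differences $F_l-F_k$, $k\le l\le 2k$, at a precision independent of the size of the system. No trace form or smoothness is needed. The Tsallis entropies of positive index and the Kaniadakis entropies are recoverable, while the Rényi entropies of order $\alpha\ne1$ are not. For the entropy of [5], the pair constructed there gives $\delta_N(1/4)\le2/N$ for large $N$. Hence $\eta_N(1/4)\le4\ln(eN)/N$, and the precision required is exponentially small in the number of qubits.

No other choice of channels would recover an unstable entropy from bounded entropy differences. Indeed, the $\ell^1$ estimate in the proof of Lemma 2 iii) applies to the difference of the output entropies of any two channels, with $\ln2$ replaced by a bound on the oscillation of this difference. Few resolutions are needed in our family, since by Lemma 2 ii) a geometric grid of $O(\eta^{-1}\ln N)$ values of $k$ gives all the $F_k$ to within $\eta$. These results concern the precision of the entropy values. They do not bound the number of copies of the state needed to measure them, which for the von Neumann entropy grows with $N$ [23].

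Finally, neither hypothesis on $S$ can be dropped. For concavity in Proposition 8 iii), take the second pair of Proposition 6 iii), labelled so that $v(p)>v(q)$. The Schur-concave function

$$S(r)=\min\Big\{1,\ \frac{(v(p)-v(r))_+}{v(p)-v(q)}\Big\}$$

has $\delta_N(\varepsilon)\ge c\varepsilon/n$ but $\eta_N(\varepsilon)\le2^{2-n}$.

For Schur-concavity in Proposition 8 i), consider $S(p)=\sum_ip_i\sin^2(\frac\pi2\log_2p_i)$. It is Lipschitz in $\ell^1$ and has maximum $1$, so it is stable. Let $M$ be a power of $4$, and let $p$ have $4^i$ entries equal to $4^{-i}/M$ for each $i=1,\dots,M$. Obtain $q$ by splitting each entry into two halves, and pad $p$ with zeros. Then $S(p)=0$ and $S(q)=1$. The $m$-th largest entry of $p$ is at most $4/(3mM)$, and $T_k(p)\le T_k(q)\le T_{\lfloor k/2\rfloor}(p)$. So $L\le4/(3M)$, and $d\to0$ as $M\to\infty$.
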